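\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\one}{{\mathbf 1}}

\title[Large Character Sums Limit Sparse Recovery]{Large Character Sums Limit Sparse Recovery with Character Gabor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lin proposed the Gabor system of the Legendre symbol modulo $p$ as a deterministic sampling matrix. With a random window, a Gabor system recovers every signal with $cp/\log^4p$ nonzero entries. We prove that for infinitely many primes the Legendre window loses more than any power of $\log p$. For $X^{1-o(1)}$ primes in $[X,2X]$, complex $\ell_1$ minimization fails on the indicator of a rectangle of at most $p\exp(-\sqrt{\log p/\log\log p})$ consecutive indices, and no decoder is $\ell_1$-stable at that sparsity with a bounded constant. The restricted isometry constants are unbounded already at order $p\exp(-2\sqrt{\log p/\log\log p})$. The proof turns one large character sum into a dual window with small expansion coefficients. We also find the exact order of the sine sum in Lin's main theorem, in the range considered there.
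\end{abstract}

\maketitle

\section{Introduction and Motivation}

Let $p$ be an odd prime and write $e(t)=e^{2\pi it/p}$. The Gabor system of a window $g:\ZZ/p\ZZ\to\CC$ consists of the vectors
\begin{equation}\label{system}
u_{l,j}[k]=\frac1{\sqrt p}\,g[k-l]\,e(-kj),\qquad l,j\in\ZZ/p\ZZ.
\end{equation}
They are the columns of a $p\times p^2$ matrix $\Phi_g$. Lin \cite{Lin} took $g$ to be the Legendre symbol $\chi_p$ and estimated sums over consecutive columns, as a step toward recovering signals with many more than $\sqrt p$ nonzero entries. We ask how far this program can go.

The Legendre symbol is often modeled by random signs, and a window of random signs is optimal up to a power of $\log p$. We show that this prediction is wrong for infinitely many $p$, even for signals supported on consecutive indices. The obstruction lies in the kernel of the matrix, so neither preconditioning nor a different stable decoder removes it.

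Throughout, an \emph{interval} is a nonempty set of consecutive residues, and a \emph{rectangle} is a product of two intervals. We write $\log_k$ for the $k$-fold iterated logarithm, and
\[
\cE(t)=\exp\sqrt{\frac{\log t}{\log_2t}},\qquad \cL(t)=\exp\sqrt{\frac{\log t\,\log_3t}{\log_2t}}.
\]

\subsection{Deterministic Compressive Sensing and Gabor Systems}

Given the measurements $\Phi x$ of a sparse vector $x$, one tries to recover $x$ by solving, over complex vectors,
\begin{equation}\tag{$P_1$}\label{P1}
\min\|z\|_1\quad\text{subject to }\Phi z=\Phi x.
\end{equation}

\begin{definition}
The restricted isometry constant $\delta_K$ of $\Phi$ is the least number such that $\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le\delta_K\|x\|_2^2$ whenever $x$ has at most $K$ nonzero entries.
\end{definition}

The restricted isometry property (RIP), meaning that $\delta_{2K}$ is small, guarantees that \eqref{P1} recovers all $K$-sparse vectors stably \cite{CT,FR}. Krahmer, Mendelson and Rauhut \cite{KMR} proved that for a window of random signs this holds with high probability when $K\le cp/\log^4p$. In the other direction, \eqref{P1} cannot recover all $K$-sparse vectors from any $p\times p^2$ matrix unless $K\ll p/\log p$ \cite{FPRU}. We know of no stronger obstruction in the literature for $\Phi_{\chi_p}$.

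Weil's bound shows that distinct columns of $\Phi_{\chi_p}$ have inner products of size at most $2/\sqrt p$, which gives RIP of order $c\sqrt p$. The same order follows for Bj\"orck's unimodular variant of $\chi_p$ \cite{BBW}. Other explicit matrices pass this square-root bottleneck. The first are due to Bourgain et al.\ \cite{BDFKK}, and K\"ummerle and Mixon \cite{KM} recently reached the exponent $2/3$. For the Paley frame, which is also built from $\chi_p$, Bandeira, Fickus, Mixon and Wong \cite{BFMW} related $\delta_K$ to cliques in the Paley graph. Their work is the closest precedent we know for bounding RIP constants from below through the arithmetic of $\chi_p$.

A large RIP constant does not by itself prevent recovery. We therefore work with the following stronger notion, a violation of the null space property of \cite{CDD}.

\begin{definition}\label{def_fail}
Let $0<\rho<1$. We say that $\Phi_g$ \emph{fails at sparsity $K$ with ratio $\rho$} if there are a rectangle $\Omega$ with $|\Omega|\le K$, a nonnegative vector $x$ with support exactly $\Omega$, and $y\in\CC^{p^2}$ such that
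\[
\Phi_gy=\Phi_gx,\qquad \|y\|_1\le\rho\|x\|_1.
\]
\end{definition}

\subsection{Large Character Sums}

Our bounds are governed by the quantity
\[
R(g)=\max_{I\text{ an interval}}\ \frac1{\sqrt{|I|}}\Big|\sum_{k\in I}g[k]\Big|.
\]
For random signs, $R(g)\ll\sqrt{\log p}$ with high probability. Granville and Soundararajan \cite{GS} showed that some characters have far larger sums. We shall use the following case of a theorem of de la Bret\`eche and Tenenbaum.

\begin{theorem}[{\cite[Th\'eor\`eme 1.6]{BT}}]\label{thm_BT}
Let $p\to\infty$ through the primes and put $t=\exp((\log p)^{2/3})$. Some non-principal character $\chi$ modulo $p$ satisfies
\[
\Big|\sum_{1\le k\le t}\chi[k]\Big|\ge\sqrt t\,\cL(p)^{\sqrt2+o(1)}.
\]
\end{theorem}

For the Legendre symbol one has to vary the prime. Using Soundararajan's resonance method \cite{Sound}, Fan, Hua and Xie \cite{FHX} showed that $L(1/2,\chi_p)$ exceeds a fixed positive power of $\cE(p)$ infinitely often. Gao \cite{Gao} reached the scale $\cL(p)$ of Bondarenko and Seip \cite{BS} under the generalized Riemann hypothesis. A zero-free half-plane $\Re s>7/8$ for Dirichlet $L$-functions is announced in the preprint \cite{QRH}, and Dong, Wang, Zhang and Zhao \cite{DWZZ} have applied it to large values with prime conductor.

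Sections \ref{sec_main} and \ref{sec_error} adapt the method of these papers to $R(\chi_p)$, to obtain explicit exponents and a count of the primes. The main new step is the passage from a large sum to the failure of recovery.

\subsection{The Three Dimensional Sum}

For intervals $M_1,M_2$ put $D_i(s)=\sum_{m\in M_i}e(ms)$. The two sums studied in \cite{Lin} are
\begin{align*}
T&=\sum_k\sum_{m_1\in M_1}\sum_{m_2\in M_2}\chi_p[k+m_1-m_2]\,\chi_p[k]\,e((k-m_2)n),\\
\Sigma&=\sum_{s\ne0,-n}|D_1(s)|\,|D_2(s+n)|,
\end{align*}
in the range
\begin{equation}\label{range}
|M_1|\le|M_2|\le\sqrt p,\quad |M_1|\asymp p^{1/2-\sigma},\quad n\asymp p^{1/2+\delta},\quad 0\le\sigma<\delta<\tfrac12.
\end{equation}
Under additional parity conditions, the result there is $|T|\le\Sigma\ll p^{3/2-\alpha}$ with $\alpha=(\sigma+\delta)/2$. We show that the exponents valid for $\Sigma$ are exactly those with $\alpha<\delta$.

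\section{Main Results}

\begin{theorem}\label{thm_main}
The following statements hold.
\begin{itemize}
\item[(a)] As $X\to\infty$, there are $X^{1-o(1)}$ primes $p\in[X,2X]$ for which $\Phi_{\chi_p}$ fails at sparsity $p/\cE(p)$ with ratio $\cE(p)^{-1/8}$, and
\[
\delta_K\ge\cE(p)^{1/4}\quad\text{for }K=\lfloor p/\cE(p)^2\rfloor.
\]
\item[(b)] Let $0<\eta\le1/2$, and assume that no $L$-function of a real Dirichlet character vanishes in $\Re s>1-\eta$. Fix $0<c<2\sqrt\eta$. For every large $X$ there is a prime $p\in[X,2X]$ for which $\Phi_{\chi_p}$ fails at sparsity $p/\cL(p)^c$ with ratio $o(1)$, and $\delta_K\to\infty$ for $K=\lfloor p/\cL(p)^{2c}\rfloor$.
\item[(c)] Fix $0<c<\sqrt2$. Every large prime $p$ has a non-principal character $\chi$ for which $\Phi_\chi$ satisfies the two conclusions of \textup{(b)}.
\end{itemize}
Parts \textup{(a)} and \textup{(b)} also hold with the Bj\"orck sequence in place of $\chi_p$.
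\end{theorem}

Parts (a) and (c) are unconditional and do not use \cite{QRH}. That preprint supplies the hypothesis of (b) with $\eta=1/8$, which allows every $c<1/\sqrt2$.

Theorem \ref{thm_main} comes from a statement about general windows. Let $\hat g[\xi]=\sum_kg[k]e(-k\xi)$. By the size of Gauss sums, every non-principal character has $\|\hat\chi\|_\infty=\sqrt p$.

\begin{theorem}\label{thm_window}
There is an absolute constant $C\ge1$ with the following property. Let $g\ne0$ satisfy $\|\hat g\|_\infty\le\sqrt p$, and put $R=R(g)$.
\begin{itemize}
\item[(a)] If $Cp/R<K\le p$, then $\Phi_g$ fails at sparsity $K$ with ratio $Cp/(KR)$.
\item[(b)] For every integer $1\le K\le2^{-11}p$, we have $1+\delta_K\ge KR^2/(4p)$.
\item[(c)] Sums over consecutive columns satisfy
\[
2^{-13}R^2\le\max_{\Omega\text{ a rectangle}}\frac1{|\Omega|}\Big\|\sum_{(l,j)\in\Omega}u_{l,j}\Big\|_2^2\le R^2.
\]
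\end{itemize}
\end{theorem}

The first corollary says what failure means for recovery. The second shows what a proof of RIP for the character system would have to achieve. Write $\sigma_K(z)$ for the $\ell_1$ distance from $z$ to the set of vectors with at most $K$ nonzero entries.

\begin{corollary}\label{cor_decoder}
Let $p$ be one of the primes in Theorem \ref{thm_main}\textup{(a)}, and put $\Phi=\Phi_{\chi_p}$ and $K=p/\cE(p)$. There is a rectangle $\Omega$ with $|\Omega|\le K$ such that $\one_\Omega$ is not a minimizer of \eqref{P1} for its own measurements. Moreover, if a map $\Delta:\CC^p\to\CC^{p^2}$ satisfies
\[
\|z-\Delta(\Phi z)\|_1\le C_0\,\sigma_K(z)\quad\text{for all }z\in\CC^{p^2},
\]
then $C_0\ge\cE(p)^{1/8}-1$.
\end{corollary}

\begin{corollary}\label{cor_L}
Let $\chi$ be a non-principal character modulo $p$. If $\Phi_\chi$ has $\delta_K\le1$ for some integer $1\le K\le2^{-11}p$, then
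\[
|L(\tfrac12,\chi)|\le\sqrt{8p/K}\,\big(1+\tfrac12\log p\big).
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor_decoder}]
This is the standard null space argument of \cite{CDD}. Take $\Omega,x,y$ from Definition \ref{def_fail}, with $\rho=\cE(p)^{-1/8}$. For $t=1/\|x\|_\infty$, the vector $\one_\Omega-tx+ty$ has the same measurements as $\one_\Omega$. Its $\ell_1$ norm is at most $|\Omega|-t\|x\|_1+t\|y\|_1<|\Omega|$.

Next, $\sigma_K(x)=0$ gives $\Delta(\Phi y)=\Delta(\Phi x)=x$. Hence
\[
(1-\rho)\|x\|_1\le\|y-x\|_1\le C_0\|y\|_1\le C_0\rho\|x\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_L}]
Theorem \ref{thm_window}(b) gives $R(\chi)\le\sqrt{8p/K}$. The partial sums $S(t)=\sum_{1\le k\le t}\chi[k]$ satisfy $|S(t)|\le R(\chi)\sqrt{\min(t,p)}$. Insert this in $L(\frac12,\chi)=\frac12\int_1^\infty S(t)t^{-3/2}\,dt$.
\end{proof}

\begin{remark}
In Corollary \ref{cor_L}, the square-root bottleneck corresponds to the convexity exponent $1/4$. RIP of order $p^{1/2+\varepsilon}$ implies a subconvex bound. RIP of order $p^{2/3+\varepsilon}$ for $\Phi_{\chi_p}$ would improve the exponent $1/6$ of Conrey and Iwaniec \cite{CI}.
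\end{remark}

\begin{remark}
The loss in Theorem \ref{thm_main} is $p^{o(1)}$, and for the Legendre symbol we prove it only along a subsequence of primes. We do not exclude RIP of order $p^{1-\varepsilon}$, and we do not decide whether $\Phi_{\chi_p}$ passes the bottleneck. The vector $y$ in Definition \ref{def_fail} need not be sparse, so we make no claim against the uniqueness of sparsest representations.
\end{remark}

Our last result concerns the sums $T$ and $\Sigma$. Its proof, in Section \ref{sec_triple}, is elementary and independent of the rest.

\begin{proposition}\label{prop_triple}
Fix $\sigma,\delta$ and assume \eqref{range}. For all large $p$,
\[
|T|\le\Sigma\asymp p^{3/2-\delta}\log p.
\]
After $M_1$ is replaced by a suitable translate, $|T|\gg p^{5/4-\delta-\sigma/2}$.
\end{proposition}

\section{Proof of Theorem \ref{thm_main}}

We deduce the theorem from Theorem \ref{thm_window}, which is proved in Section \ref{sec_window}, and from the following estimates, which are proved in Sections \ref{sec_main} and \ref{sec_error}.

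\begin{proposition}\label{prop_R}
Let $X\to\infty$.
\begin{itemize}
\item[(a)] For fixed $c'<2/\sqrt3$, there are $X^{1-o(1)}$ primes $p\in[X,2X]$ with $R(\chi_p)\ge\cE(p)^{c'}$.
\item[(b)] Under the hypothesis of Theorem \ref{thm_main}\textup{(b)}, for fixed $c'<2\sqrt\eta$, some prime $p\in[X,2X]$ has $R(\chi_p)\ge\cL(p)^{c'}$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_main}]
For (a), take $c'=1.15<2/\sqrt3$. At sparsity $p/\cE(p)$, Theorem \ref{thm_window}(a) gives a ratio of at most $C\cE(p)^{-0.15}\le\cE(p)^{-1/8}$. At $K=\lfloor p/\cE(p)^2\rfloor$, Theorem \ref{thm_window}(b) gives $1+\delta_K\ge\cE(p)^{0.3}/8$, which suffices for large $p$.

For (b), choose $c<c'<2\sqrt\eta$. The same argument gives the ratio $C\cL(p)^{c-c'}$ and the bound $1+\delta_K\ge\cL(p)^{2(c'-c)}/8$. For (c), choose $c<c'<\sqrt2$ and use Theorem \ref{thm_BT} in place of Proposition \ref{prop_R}.

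Finally, recall the Bj\"orck sequence $b$. If $p\equiv1\pmod4$, then $b[k]=\exp(i\vartheta\chi_p[k])$ with $\vartheta=\arccos\frac1{1+\sqrt p}$. If $p\equiv3\pmod4$, then $b[k]=\exp(i\arccos\frac{1-p}{1+p})$ at the nonresidues and $b[k]=1$ elsewhere. In both cases $|\hat b|=\sqrt p$ everywhere; see \cite{BBW}. With $\zeta=i$ in the first case and $\zeta=1$ in the second, we have $b[k]=\zeta\chi_p[k]+O(p^{-1/2})$ for $k\neq0$. By the Cauchy--Schwarz inequality,
\[
R(b)\ge R(\chi_p)-\|b-\zeta\chi_p\|_2=R(\chi_p)-O(1).
\]
So the argument applies to $b$ as well.
\end{proof}

\section{Estimates for a General Window}\label{sec_window}

This section proves Theorem \ref{thm_window}. All implied constants are absolute. We write
\[
\pi(l,j)f[k]=f[k-l]e(-kj),\qquad \nabla f[k]=f[k+1]-f[k],
\]
and $|k|_p$ for the distance from $k$ to $p\ZZ$. Inner products are linear in the first variable. Fix an interval $I=\{a_0,\dots,a_0+L-1\}$ attaining $R=R(g)$, and put $S=\sum_{k\in I}g[k]$. Thus $|S|=R\sqrt L$.

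\subsection{Estimates within a Rectangle}

Since $I$ is extremal, small shifts and modulations change the sum over $I$ very little.

\begin{lemma}\label{lem_stable}
For integers $0\le l\le L/64$ and $0\le j\le p/(32L)$,
\[
\Big|\sum_{t=0}^{L-1}g[a_0+t-l]\,e(-tj)-S\Big|\le\frac{|S|}2.
\]
\end{lemma}

\begin{proof}
Shifting $I$ by $l$ adds one sum of length $l$ and removes another. This changes $S$ by at most $2R\sqrt l\le|S|/4$. By partial summation, inserting the factor $e(-tj)$ changes the shifted sum by
\[
\sum_{t=1}^{L-1}\big(e(-tj)-e(-(t-1)j)\big)\sum_{t'=t}^{L-1}g[a_0+t'-l].
\]
This has size at most $L\cdot(2\pi j/p)\cdot R\sqrt L\le|S|/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_window}\textup{(b)} and \textup{(c)}]
Let $Q$ be the rectangle of all $(l-a_0,j)$ with $l,j$ as in Lemma \ref{lem_stable}. Then $|Q|>2^{-11}p$. The lemma says that $\sqrt p\,\langle u_v,\one_{\{0,\dots,L-1\}}\rangle$ is within $|S|/2$ of $S$ for every $v\in Q$. Summing over $\Omega\subset Q$ and applying the Cauchy--Schwarz inequality, we get
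\[
\Big\|\sum_{v\in\Omega}u_v\Big\|_2^2\ge\frac{|\Omega|^2|S|^2}{4pL}=\frac{|\Omega|^2R^2}{4p}.
\]
Taking $|\Omega|=K$ proves (b), and taking $\Omega=Q$ proves the lower bound in (c). For the upper bound, every rectangle $I'\times J$ satisfies
\[
\Big\|\sum_{v\in I'\times J}u_v\Big\|_2^2=\frac1p\sum_k\Big|\sum_{l\in I'}g[k-l]\Big|^2\Big|\sum_{j\in J}e(-kj)\Big|^2\le R^2|I'||J|.\qedhere
\]
\end{proof}

\subsection{Estimates for Triangular Weights}

For an integer $A\ge1$ with $2A-1\le p$, define
\[
\kappa_A[k]=\frac{\max(A-|k|_p,0)}{A^2},\qquad W_A[\xi]=1+A^2|e(\xi)-1|^2.
\]
The function $\kappa_A$ is even and nonnegative, has sum $1$, and is supported on $2A-1$ consecutive points. Define a norm $N_A$ by
\begin{equation}\label{norm}
N_A(F)^2=\|F\|_2^2+A^2\|\nabla F\|_2^2=\frac1p\sum_\xi W_A[\xi]\,|\hat F[\xi]|^2.
\end{equation}
We shall use three bounds:
\begin{equation}\label{weights}
W_A[\xi\pm\xi']\le2W_A[\xi]W_A[\xi'],\qquad \sum_\xi\frac1{W_A[\xi]}\ll\frac pA,\qquad N_A(\kappa_A)^2\ll\frac1A.
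\end{equation}
The first follows from the triangle inequality, and the second from $|e(\xi)-1|\ge4|\xi|_p/p$. The third follows from $\kappa_A\le1/A$ and $|\nabla\kappa_A|\le1/A^2$.

\begin{lemma}\label{lem_freq}
For every $F:\ZZ/p\ZZ\to\CC$,
\[
\sum_j\|\kappa_A*\pi(0,j)F\|_2\ll\frac pA\,N_A(F).
\]
\end{lemma}

\begin{proof}
We have $W_A[j]\le2W_A[\xi]W_A[\xi+j]$. Hence Parseval's identity gives
\begin{align*}
\sum_jW_A[j]\,\|\kappa_A*\pi(0,j)F\|_2^2
&=\frac1p\sum_{j,\xi}W_A[j]\,|\hat\kappa_A[\xi]|^2|\hat F[\xi+j]|^2\\
&\le2p\,N_A(\kappa_A)^2N_A(F)^2\ll\frac pA\,N_A(F)^2.
\end{align*}
Now apply the Cauchy--Schwarz inequality with the second bound in \eqref{weights}.
\end{proof}

\begin{lemma}\label{lem_time}
Let $A\le L$ and $B\le p/L$ be positive integers, both at most $(p+1)/2$. Put
\[
h[k]=\frac1A\sum_{t=0}^{A-1}\one_I[k+t],\qquad \phi=\hat\kappa_B,\qquad F_l[k]=\phi[k]\,h[k-l].
\]
Then $\sum_lN_A(F_l)\ll p\sqrt L/B$.
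\end{lemma}

\begin{proof}
We have $0\le h\le1$ and $|\nabla h|\le1/A$. Also $h[k]=h[k+1]=0$ unless $|k-a_0|_p\le L$. Since $\nabla F_l[k]=\nabla\phi[k]\,h[k+1-l]+\phi[k]\,\nabla h[k-l]$, it follows that
\[
|F_l[k]|^2+A^2|\nabla F_l[k]|^2\le3|\phi[k]|^2+2A^2|\nabla\phi[k]|^2,
\]
and that the left side vanishes unless $|k-l-a_0|_p\le L$. For each $k$ this leaves at most $3L$ values of $l$. For those values, $BL\le p$ gives $W_B[k-l-a_0]\ll1$, and so $W_B[l+a_0]\ll W_B[k]$. Therefore
\begin{equation}\label{time_sum}
\sum_lW_B[l+a_0]\,N_A(F_l)^2\ll L\sum_kW_B[k]\big(|\phi[k]|^2+A^2|\nabla\phi[k]|^2\big).
\end{equation}

Now $\nabla\phi=\hat\nu$, where $\nu[j]=\kappa_B[j](e(-j)-1)$. The function $\nu$ is supported on $|j|_p<B$, with $|\nu|\ll1/p$ and $|\nabla\nu|\ll1/(Bp)$. Hence $N_B(\nu)^2\ll B/p^2$. By \eqref{norm} and $AB\le p$, the right side of \eqref{time_sum} is
\[
Lp\big(N_B(\kappa_B)^2+A^2N_B(\nu)^2\big)\ll Lp\Big(\frac1B+\frac{A^2B}{p^2}\Big)\ll\frac{Lp}B.
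\]
The Cauchy--Schwarz inequality and $\sum_l1/W_B[l+a_0]\ll p/B$ finish the proof.
\end{proof}

\subsection{The Dual Window}

Summing first over $j$ shows that all $f,h:\ZZ/p\ZZ\to\CC$ satisfy the standard inversion formula
\begin{equation}\label{inversion}
\frac1p\sum_{l,j}\langle f,\pi(l,j)h\rangle\,\pi(l,j)g=\langle g,h\rangle f.
\end{equation}
We use it with the function $h$ of Lemma \ref{lem_time}. Because $h$ is localized in time and frequency, a localized signal $f$ has few significant coefficients. Because $\langle g,h\rangle$ is large, these coefficients become small when we solve \eqref{inversion} for $f$.

\begin{proof}[Proof of Theorem \ref{thm_window}\textup{(a)}]
Note that $K\ge1$, since $R\le\|g\|_2\le\sqrt p$. Put $A_0=\lfloor L/64\rfloor+1\le L$ and $B_0=\lfloor p/L\rfloor$, so that $A_0B_0\ge p/128$. We first choose positive integers $A,B$ with
\begin{equation}\label{AB}
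A\le A_0,\qquad B\le B_0,\qquad(2A-1)(2B-1)\le K\le128AB.
\end{equation}
To do so, move from $(1,1)$ to $(A_0,B_0)$ by raising one coordinate by $1$ at each step. Stop at the last pair with $(2A-1)(2B-1)\le K$. A step multiplies this product by at most $3$. So either $K\le12AB$, or we have reached $(A_0,B_0)$ and $K\le p\le128AB$.

Let $h,\phi,F_l$ be as in Lemma \ref{lem_time}. Averaging Lemma \ref{lem_stable} over $0\le l<A$, with $j=0$, gives
\begin{equation}\label{gh}
|\langle g,h\rangle|\ge R\sqrt L/2.
\end{equation}
For $a\in\ZZ/p\ZZ$ define
\[
x_a[l,j]=\kappa_A[l-a]\,\kappa_B[j],\qquad f_a=\sqrt p\,\Phi_gx_a,\qquad y_a[l,j]=\frac{\langle f_a,\pi(l,j)h\rangle}{p\,\langle g,h\rangle}.
\]
The vector $x_a$ is nonnegative, has $\|x_a\|_1=1$, and its support is a rectangle of size at most $K$. By \eqref{inversion}, $\Phi_gy_a=\Phi_gx_a$. It remains to bound $\|y_a\|_1$ on average over $a$.

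From \eqref{system} we have $f_a=\phi\cdot(\kappa_A*\pi(a,0)g)$. As $\phi$ is real and $\kappa_A$ is real and even,
\[
\langle f_a,\pi(l,j)h\rangle=\langle\pi(a,0)g,\ \kappa_A*\pi(0,j)F_l\rangle.
\]
The hypothesis on $\hat g$ shows that every $F$ satisfies
\[
\Big(\frac1p\sum_a|\langle\pi(a,0)g,F\rangle|\Big)^2\le\frac1p\sum_a|\langle\pi(a,0)g,F\rangle|^2=\frac1{p^2}\sum_\xi|\hat g[\xi]|^2|\hat F[\xi]|^2\le\|F\|_2^2.
\]
Combining this with \eqref{gh} and Lemmas \ref{lem_freq} and \ref{lem_time}, we obtain
\begin{equation}\label{average}
\frac1p\sum_a\|y_a\|_1\le\frac2{pR\sqrt L}\sum_{l,j}\|\kappa_A*\pi(0,j)F_l\|_2
\ll\frac1{pR\sqrt L}\cdot\frac pA\cdot\frac{p\sqrt L}B=\frac p{ABR}.
\end{equation}
By \eqref{AB}, this average is at most $Cp/(KR)$ for a suitable absolute $C$. Some $a$ does at least as well as the average.
\end{proof}

\begin{remark}
Translating $x_a$ and $y_a$ in the variable $j$ applies the same modulation to their images. So \eqref{average} and Markov's inequality give more: among the translates of our rectangle, the proportion whose indicator is recovered by \eqref{P1} is at most $Cp/(KR)$.
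\end{remark}

\section{Estimates of the Main Term}\label{sec_main}

We turn to Proposition \ref{prop_R}. The plan is to average a short sum of $\chi_p[k]/\sqrt k$ over primes $p$, with a weight that favors large values. The weight is modeled on \cite{Sound} in case (a) and on \cite{BS} in case (b), and we treat both cases together. The letter $q$ denotes a prime.

\subsection{The Resonator}

Fix a small $\varepsilon>0$, on which implied constants may depend, and put $Y=X^\varepsilon$. Choose a number $\theta$, weights $t_q$ and a set of primes $\cP$ as follows:
\[
\begin{array}{llll}
\text{(a)}&\theta=\frac13-\varepsilon,&t_q=\log q,&\cP=\{q:(\log X)^{1+\varepsilon}<q\le(\log X)^{1/\varepsilon}\};\\[3pt]
\text{(b)}&\theta=\eta-\varepsilon,&t_q=\log\frac q{\log X},&\cP=\{q:(\log_2X)^\varepsilon<t_q\le(\log_2X)^{1-\varepsilon}\}.
\end{array}
\]
In both cases $t_q\le\log q\ll\log_2X$ on $\cP$, and $\min_{q\in\cP}t_q\to\infty$. Put $\Gamma=\sum_{q\in\cP}1/(qt_q)$. By the prime number theorem,
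\begin{equation}\label{Gamma}
\Gamma\sim\Big(\frac1{1+\varepsilon}-\varepsilon\Big)\frac1{\log_2X}\ \text{ in case (a)},\qquad \Gamma\sim(1-2\varepsilon)\frac{\log_3X}{\log_2X}\ \text{ in case (b)}.
\end{equation}
Define
\[
\lambda=\Big(\frac{(1-\varepsilon)\theta\log X}\Gamma\Big)^{1/2},\qquad r(q)=\frac\lambda{t_q\sqrt q}\quad(q\in\cP).
\]
Set $r(q)=0$ for $q\notin\cP$, and extend $r$ multiplicatively to squarefree integers. For large $X$, uniformly on $\cP$,
\begin{equation}\label{r_size}
r(q)^2\le\frac{\log X}q\ \text{ in case (a)},\qquad \log\frac1{r(q)^2}=t_q+O(\log_3X)\sim t_q\ \text{ in case (b)}.
\end{equation}
In particular $\max_qr(q)\to0$. We also have
\begin{equation}\label{r_sums}
\sum_{q\in\cP}r(q)^2t_q=(1-\varepsilon)\theta\log X,\qquad \sum_{q\in\cP}\frac{r(q)}{\sqrt q}=\lambda\Gamma\le\sqrt{\log X},
\end{equation}
and the first identity implies $\sum_qr(q)^2=o(\log X)$.

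Let $\cM$ be the set of squarefree products $m$ of primes in $\cP$ for which $t(m):=\sum_{q\mid m}t_q\le\theta\log X$. For primes $p\in[X,2X]$ put
\[
G(p)=\sum_{m\in\cM}r(m)\chi_p[m],\qquad F(p)=\sum_{1\le k\le Y}\frac{\chi_p[k]}{\sqrt k}.
\]
None of these $m$ or $k$ is divisible by $p$. Expanding, and grouping the terms by the squarefree part $d$ of $mm'$ or of $mm'k$, we write
\[
G(p)^2=\sum_da_0(d)\chi_p[d],\qquad G(p)^2F(p)=\sum_da_1(d)\chi_p[d].
\]
The coefficients are nonnegative and do not depend on $p$.

\subsection{Estimates of the Coefficients}

For squarefree $d$ let $f(d)=\prod_{q\mid d}(2r(q)+q^{-1/2})$, and put
\[
V_0=\prod_{q\in\cP}\big(1+r(q)^2\big),\qquad V_1=\Big(\sum_{1\le s\le\sqrt Y}\frac1s\Big)\prod_{q\in\cP}\Big(1+r(q)^2+\frac{2r(q)}{\sqrt q}\Big).
\]
The estimates above give
\begin{equation}\label{V}
1\le V_0\le X^{o(1)},\qquad V_1/V_0\ge\exp\big((2+o(1))\lambda\Gamma\big),
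\end{equation}
and, with $d$ running over squarefree integers,
\begin{equation}\label{f_square}
\sum_{d\le X}f(d)^2\le\exp\sum_{q\le X}\Big(8r(q)^2+\frac2q\Big)=X^{o(1)}.
\end{equation}

\begin{lemma}\label{lem_coeff}
We have $a_i(d)\le V_if(d)$ for $i=0,1$ and all squarefree $d\ge1$. For large $X$, we also have $a_1(1)\ge V_1/3$.
\end{lemma}

\begin{proof}
Write $k=k_0s^2$ with $k_0$ squarefree. To bound $a_1(d)$, keep the condition $s\le\sqrt Y$ and drop the size conditions on $m,m',k_0$. The sum of $r(m)r(m')/\sqrt{k_0}$ then factors over primes. With $r=r(q)$, the factor at $q\nmid d$ is $1+r^2+2r/\sqrt q$. The factor at $q\mid d$ is
\[
2r+\frac{1+r^2}{\sqrt q}\le f(q)\Big(1+r^2+\frac{2r}{\sqrt q}\Big).
\]
This proves the bound for $a_1$. For $a_0$ the two factors are $1+r^2$ and $2r$, and the bound follows in the same way.

For the lower bound, consider the squarefree triples $(m,m',k_0)$, composed of primes in $\cP$, whose product is a square. Choose one at random, with probability proportional to $r(m)r(m')/\sqrt{k_0}$. Different primes behave independently, and
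\[
\Pr(q\mid m)\le r(q)^2+\frac{r(q)}{\sqrt q},\qquad \Pr(q\mid k_0)\le\frac{2r(q)}{\sqrt q}.
\]
By \eqref{r_sums}, the mean of $t(m)$ is at most $((1-\varepsilon)\theta+o(1))\log X$. Its variance is at most $\max_qt_q$ times its mean, which is $O(\log X\log_2X)$. So Chebyshev's inequality gives $m\in\cM$ with probability $1-o(1)$, and likewise $m'\in\cM$. The mean of $\log k_0$ is $O(\sqrt{\log X}\log_2X)$, so $k_0\le\sqrt Y$ with probability $1-o(1)$.

Every triple with these three properties occurs in $a_1(1)$ together with every $s\le Y^{1/4}$. Hence $a_1(1)\ge(\frac12-o(1))V_1$.
\end{proof}

\subsection{Averaging over Primes}

Fix a smooth function $w\ge0$ supported in $[1,2]$ with integral $1$. Put
\[
w_p=w(p/X)\log p,\qquad \Psi(d)=\sum_pw_p\,\chi_p[d].
\]
The prime number theorem gives $\Psi(1)\sim X$. The next proposition, proved in Section \ref{sec_error}, shows that the other terms are negligible.

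\begin{proposition}\label{prop_error}
In case \textup{(a)}, and in case \textup{(b)} under its zero-free hypothesis,
\[
\sum_{d>1}a_i(d)\,|\Psi(d)|=o(V_iX)\qquad(i=0,1).
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop_R}]
By Lemma \ref{lem_coeff} and Proposition \ref{prop_error}, for large $X$,
\[
\sum_pw_pG(p)^2\le2V_0X,\qquad \sum_pw_pG(p)^2F(p)\ge\frac{V_1X}4.
\]
Let $\cS$ be the set of primes $p\in[X,2X]$ with $F(p)\ge V_1/(16V_0)$. The other primes contribute at most $V_1X/8$ to the second sum, so
\begin{equation}\label{good}
\sum_{p\in\cS}w_pG(p)^2F(p)\ge\frac{V_1X}8.
\end{equation}
In particular $\cS$ is not empty. Partial summation gives $F(p)\le R(\chi_p)(1+\frac12\log Y)$. By \eqref{V}, every $p\in\cS$ therefore satisfies
\[
\log R(\chi_p)\ge(2+o(1))\lambda\Gamma=(2+o(1))\sqrt{(1-\varepsilon)\theta\,\Gamma\log X}.
\]
By \eqref{Gamma}, this is the required lower bound in both cases once $\varepsilon$ is small enough.

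It remains to count $\cS$ in case (a). Heath-Brown's large sieve \cite[Theorem 1]{HB} states that for all complex $\alpha_d$ and every $\varepsilon'>0$,
\[
\sum_{m\le M}\Big|\sum_{d\le N}\alpha_d\Big(\frac dm\Big)\Big|^2\ll_{\varepsilon'}(MN)^{\varepsilon'}(M+N)\sum_{d\le N}|\alpha_d|^2,
\]
where $m$ and $d$ run over odd squarefree positive integers. In case (a), $a_1$ is supported on $d\le X^{2\theta}Y\le X$. We apply the inequality to odd and even $d$ separately, removing the factor $\chi_p[2]$ from the even terms. With Lemma \ref{lem_coeff} and \eqref{f_square}, this gives
\[
\sum_{X\le p\le2X}\big(G(p)^2F(p)\big)^2\le V_1^2X^{1+o(1)}.
\]
Since $w_p\ll\log X$, the Cauchy--Schwarz inequality in \eqref{good} yields $|\cS|\ge X^{1-o(1)}$.
\end{proof}

\section{Error Terms}\label{sec_error}

We prove Proposition \ref{prop_error}. For squarefree $d>1$, let $\psi_d$ be the real primitive character of the field $\mathbb Q(\sqrt d)$. Its conductor is $d$ or $4d$, distinct $d$ give distinct characters, and $\psi_d(p)=\chi_p[d]$ for odd primes $p$.

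Write $\beta+i\gamma$ for the nontrivial zeros of $L(s,\psi_d)$, counted with multiplicity. They all have $\beta<1$, and $O(\log(d(|t|+2)))$ of them have $|\gamma-t|\le1$. The Mellin transform of $w$ decays faster than any power on vertical strips. So the explicit formula \cite[Chapter 5]{IK} gives
\begin{equation}\label{explicit}
|\Psi(d)|\ll\sqrt X\log(4d)+\sum_{\beta>1/2}\frac{X^\beta}{(1+|\gamma|)^4}.
\end{equation}
The first term covers the proper prime powers and all zeros with real part at most $1/2$.

\subsection{Estimates with a Zero-Free Half-Plane}

In case (b), every $d$ that occurs has $\log d\le\log Y+\sum_{q\in\cP}\log q\ll\log^2X$. Hence \eqref{explicit} and the hypothesis give $|\Psi(d)|\le X^{1-\eta+o(1)}$.

By \eqref{r_size}, every $m\in\cM$ has $r(m)\ge X^{-\theta/2-o(1)}$. Therefore
\[
\sum_{m\in\cM}r(m)\le X^{\theta/2+o(1)}\sum_{m\in\cM}r(m)^2\le X^{\theta/2+o(1)}V_0=X^{\theta/2+o(1)}.
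\]
It follows that $\sum_da_i(d)\le2\sqrt Y\,X^{\theta+o(1)}=X^{\eta-\varepsilon/2+o(1)}$. The total error is at most $X^{1-\varepsilon/2+o(1)}$, which is $o(V_iX)$ because $V_i\ge1$.

\subsection{Unconditional Estimates}

In case (a), every $d$ that occurs is at most $D=X^{2\theta}Y=X^{2/3-\varepsilon}$. By Lemma \ref{lem_coeff}, it suffices to prove
\begin{equation}\label{goal}
\sum_{1<d\le D}f(d)\,|\Psi(d)|=o(X).
\end{equation}
For $q\in\cP$, \eqref{r_size} gives $f(q)\le3q^{-\varepsilon/(2+2\varepsilon)}$. For all other primes, $f(q)=q^{-1/2}$. So for large $X$ and all squarefree $d$,
\begin{equation}\label{f_decay}
f(d)\le d^{-\varepsilon/4}.
\end{equation}

We use Heath-Brown's density theorem \cite[Theorem 3]{HB}. Fix $0<u<1/2$ and $\varepsilon'>0$, and let $U,H\ge1$. The theorem states that the $L$-functions of the real primitive characters of conductor at most $U$ have in total
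\[
\ll(UH)^{\varepsilon'}\,U^{3u/(1+u)}H^{(1+2u)/(1+u)}
\]
zeros with $\beta\ge1-u$ and $|\gamma|\le H$. Put $Z_d(u)=\sum_{\beta\ge1-u}(1+|\gamma|)^{-4}$, summed over the nontrivial zeros of $L(s,\psi_d)$. Splitting $|\gamma|$ dyadically, we get
\begin{equation}\label{density}
Z_d(u)\ll\log(4d),\qquad \sum_{1<d\le U}Z_d(u)\ll_{u,\varepsilon'}U^{3u+\varepsilon'}.
\end{equation}
These bounds hold for every fixed $u>0$, since for $u\ge1/3$ the second follows from the first. We now insert \eqref{explicit} in \eqref{goal} and treat three parts. Let $u_0=\varepsilon/16$.

\emph{The first term of \eqref{explicit}.} By \eqref{f_square} and the Cauchy--Schwarz inequality, it contributes at most $X^{1/2+o(1)}D^{1/2}=o(X)$.

\emph{Zeros with $\beta\ge1-u_0$.} By \eqref{f_decay}, they contribute
\[
\ll X\sum_{d>1}d^{-\varepsilon/4}\sum_{\beta\ge1-u_0}\frac{X^{\beta-1}}{(1+|\gamma|)^4}.
\]
Each term of the double sum tends to $0$ as $X\to\infty$, because $\beta<1$. The double sum is dominated termwise by the series for $\sum_dd^{-\varepsilon/4}Z_d(u_0)$. That series does not depend on $X$, and it converges by \eqref{density} because $3u_0<\varepsilon/4$. By dominated convergence, the contribution is $o(X)$.

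\emph{Zeros with $1/2<\beta<1-u_0$.} Take $\varepsilon'=\varepsilon u_0/2$. Cover this range by a fixed finite number of strips $u<1-\beta\le u+\varepsilon'$ with $u\ge u_0$. By \eqref{f_square}, \eqref{density} and the Cauchy--Schwarz inequality, one strip contributes
\[
\ll X^{1-u}\sum_{1<d\le D}f(d)Z_d(u+\varepsilon')\le X^{1-u+o(1)}D^{3u/2+2\varepsilon'}\le X^{1-3\varepsilon u/2+2\varepsilon'+o(1)}.
\]
The last exponent is at most $1-\varepsilon u_0/2+o(1)$. This proves \eqref{goal}, and with it Proposition \ref{prop_error}.\qed

\section{Estimates of the Three Dimensional Sum}\label{sec_triple}

\begin{proof}[Proof of Proposition \ref{prop_triple}]
As in \cite{Lin}, we expand $\chi_p[k+m_1-m_2]$ by Gauss sums and sum over $k$. This gives
\begin{equation}\label{T_dual}
T=\sum_{s\ne0,-n}\chi_p[s]\,\chi_p[s+n]\,D_1(s)\,\overline{D_2(s+n)},
\end{equation}
so $|T|\le\Sigma$. For large $p$ we have $n<p/2$, and hence $|s|_p+|s+n|_p\ge n$. Since $|D_i(s)|\le p/(2|s|_p)$,
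\[
\Sigma\le\frac{p^2}{4n}\sum_{s\ne0,-n}\Big(\frac1{|s|_p}+\frac1{|s+n|_p}\Big)\ll\frac{p^2\log p}n\asymp p^{3/2-\delta}\log p.
\]

For the lower bounds, recall that $|D_i(s)|=|\sin(\pi|M_i|s/p)/\sin(\pi s/p)|$. Put $H=\lceil p/|M_1|\rceil$ and consider the blocks of integers $(j-1)H<s\le jH$ for $1\le j\le n/H$. Let $M$ be $|M_1|$ or $|M_2|$, and let $t$ be an integer. As $s$ runs over one block, $M(s+t)/p$ comes within $1/40$ of at most $HM/p+2\le3HM/p$ integers. Each of these accounts for at most $p/(20M)+1$ values of $s$. So for large $p$, the number of $s$ in the block with $|\sin(\pi M(s+t)/p)|<1/20$ is at most
\[
H\Big(\frac3{20}+\frac3{\sqrt p}\Big)\le\frac H4.
\]
It follows that at least half of the $s$ in the $j$-th block satisfy both
\[
|D_1(s)|\ge\frac p{20\pi jH}\qquad\text{and}\qquad|D_2(s+n)|\ge\frac p{40\pi n}.
\]
Since $n/H\asymp p^{\delta-\sigma}$, we conclude that
\[
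\Sigma\gg\frac{p^2}n\sum_{j\le n/H}\frac1j\gg p^{3/2-\delta}\log p.
\]

Finally, translating $M_1$ by $a$ multiplies $D_1(s)$ by $e(as)$. By \eqref{T_dual} and orthogonality, the mean of $|T|^2$ over all translates is $\sum_{s\ne0,-n}|D_1(s)|^2|D_2(s+n)|^2$. The first block alone contributes $\gg p^4/(Hn^2)\asymp p^{5/2-\sigma-2\delta}$, and some translate attains at least the mean.
\end{proof}

\end{document}
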